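# Near-Optimal Federated Bandits with an Unknown Set of Adversarial Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds guarantees for federated bandits classify the network as a whole: either every agent has stochastic losses, or a worst-case bound applies. We let each agent have its own regime. Among $V$ agents playing $K$ arms for $T$ rounds, an unknown set $S$ receives oblivious adversarial losses, and the others receive independent stochastic losses. We give one algorithm, FedLag, under which every agent $v$ has regret
$$\tilde O\Big(\sqrt{KT/V}+\frac{\sqrt T}{V}\sum_{u\in S}\sqrt{1+\mathrm{dist}(u,v)}+D\Big)$$
for every $S$ and every connected graph of diameter $D$. For $T\ge\max\{K/V,(D+1)\log_2K\}$, the first two terms are necessary for every graph, set and agent, even when $S$ is known. Thus one algorithm is minimax optimal in all $2^V$ regimes, up to logarithmic factors and the additive diameter term. In the fully stochastic regime with minimum gap $\Delta$, the same algorithm has regret $\tilde O(K/(V\Delta)+D)$. It sends $O(V)$ numbers per edge and round, and $O(K)$ numbers suffice for the optimal worst-agent rate. The main tool is a momentum filter that compensates for all communication delays at once.

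## 1 Introduction

In a federated bandit problem, the agents of a network face the same arms but different losses. Each agent sees only its own loss on the arm it pulls, and is judged by the loss averaged over the network. Communication is therefore necessary for learning.

Anonymous (n.d.) introduced FedFTRL, which has logarithmic regret in the stochastic regime and $\sqrt T$ regret in the adversarial regime. The motivation is that the regime is seldom known. In a heterogeneous network, however, the agents need not share a regime. Most users of a service may have stable preferences while a few change unpredictably.

One such user is enough to violate the stochastic assumption. The remaining guarantee is the adversarial one, currently $\tilde O(\sqrt{(K/V+\rho^{-1/2})T})$ for spectral gap $\rho$ (Qiu et al., 2026). It charges as much for one unpredictable agent as for $V$ of them, and it stops improving once $V$ exceeds $K$. We ask what a set of adversarial agents really costs, and whether the network can pay only that cost without knowing the set. Here "adversarial" describes an agent's losses. All agents follow the protocol.

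The answer is governed by
$$\chi_v(S)=\frac1V\sum_{u\in S}\sqrt{1+\mathrm{dist}(u,v)} .$$
Each adversarial agent contributes its weight times the square root of its distance. The distance of a stochastic agent does not enter.

| Regime | Result | Regret of agent $v$ |
|---|---|---|
| Stochastic | FedFTRL | $O\big(\sum_{k\ne k^*}\big(\frac{\log T}{V\Delta_k}+\frac{C_T^P}{\Delta_k\log K}\big)\big)$ |
| | Theorem 1(b) | $\tilde O\big(\frac{K}{V\Delta}+D\big)$ |
| Adversarial | FedFTRL | $O\big(\sqrt{KT/V}+\sqrt{C_T^PT\log K}\big)$ |
| | Qiu et al. (2026) | $\tilde O\big(\sqrt{KT/V}+\rho^{-1/4}\sqrt T\big)$ |
| Any set $S$ | Theorem 1(a), $S$ unknown | $\tilde O\big(\sqrt{KT/V}+\chi_v(S)\sqrt T+D\big)$ |
| | Theorem 2, $S$ known | $\Omega\big(\sqrt{KT/V}+\chi_v(S)\sqrt{T\log K}\big)$ |

Table 1: Individual regret bounds. The FedFTRL rows omit lower-order terms, and its network parameter satisfies $C_T^P\ge D$. Theorem 2 assumes $T\ge\max\{K/V,(D+1)\log_2K\}$. The earlier algorithms use messages of size $O(K)$; see Section 4.2 for ours.

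For oblivious environments with independent noise, our contributions are as follows.

- **One algorithm for all mixtures of regimes.** FedLag attains the bound of Table 1 for all $S$ and all agents simultaneously. More generally, it adapts to a separate unknown amount of variation at each agent. It also has polylogarithmic regret under a gap condition.
- **A lower bound for every graph, set and agent.** Under the horizon condition above, it matches the upper bound up to logarithms and the additive $D$. The worst-agent minimax regret is then $\tilde\Theta(\sqrt{KT/V}+\frac{|S|}{V}\sqrt{DT}+D)$.
- **Speedup in large networks.** Up to $\sqrt{KV/D}$ adversarial agents, placed anywhere, leave the stochastic minimax rate unchanged up to logarithms. For long horizons this threshold is tight, again up to logarithms.

We have $\chi_v(S)\le\sqrt{D+1}$ and $D=O(\rho^{-1/2}\log V)$ (Chung et al., 1994). Hence, up to logarithms, our guarantee is never worse than the earlier adversarial ones, even when every agent is adversarial.

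## 2 Related Work

**Federated bandits.** Zhu et al. (2021) and Zhang et al. (2025) studied heterogeneous stochastic losses on graphs. Yi & Vojnović (2023) formulated the adversarial problem, with an $O(T^{2/3})$ upper bound and a lower bound for a family of graphs. The closest works to ours are Anonymous (n.d.), whose network model and regularizer we use, and Qiu et al. (2026). The latter determine the adversarial rate, up to logarithms, in terms of the spectral gap. They also obtain small-loss and best-of-both-worlds bounds. Neither worst-case bound depends on which agents are adversarial. Sahu et al. (2026) show that parallelism helps in federated optimization of smooth convex losses when temporal variation is mild.

**Best-of-Both-Worlds.** This line of work began with Bubeck & Slivkins (2012). The hybrid regularizer below was developed for delayed bandits by Zimmert & Seldin (2020) and Masoudian et al. (2022). Our measure of variation follows Hazan & Kale (2011), and tuning a learning rate by an observed deficit follows AdaHedge (de Rooij et al., 2014). Our gap-dependent proof uses concentration of the estimated gaps, in the spirit of Seldin & Lugosi (2017).

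**Delay and filtering.** Flaspohler et al. (2021) and Hsieh et al. (2022) reduce the cost of delay by predicting the missing feedback. We instead exploit a positivity inequality for filtered gradients of convex functions, of the kind used in control theory by Zames & Falb (1968). Our lower bound refines the repeated-sign construction for a single delay (Weinberger & Ordentlich, 2002).

## 3 Preliminaries

There are $V\ge2$ agents on a connected undirected graph $G$ of diameter $D$, and $K\ge2$ arms. The agents know $G$ and the horizon $T$. In round $t$, agent $v$ pulls $k_{v,t}$, observes $\ell_{v,t}(k_{v,t})$, and then exchanges messages with its neighbors. With $\bar\ell_t=\frac1V\sum_u\ell_{u,t}$, its regret is
$$R_T(v)=\mathbb E\sum_{t=1}^T\bar\ell_t(k_{v,t})-\min_{k}\mathbb E\sum_{t=1}^T\bar\ell_t(k).$$

An *environment* consists of loss vectors $\ell_{u,t}\in[0,1]^K$ that are independent over the pairs $(u,t)$. Their laws are arbitrary but fixed in advance. Write $\mu_{u,t}=\mathbb E\ell_{u,t}$ and $\bar\mu_t=\frac1V\sum_u\mu_{u,t}$.

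Agent $u$ is *stochastic* if its law does not depend on $t$. In the *regime $S$*, all agents outside $S$ are stochastic. Agents in $S$ are unrestricted, so they may have arbitrary deterministic losses.

Put $d(u,v)=1+\mathrm{dist}(u,v)$. The *variation* of agent $u$ and the *exposure* of agent $v$ are
$$\sigma_u=\min_{c\in[0,1]^K}\Big(\sum_{t=1}^T\|\mu_{u,t}-c\|_\infty^2\Big)^{1/2},\qquad X_v=\frac1V\sum_u\sigma_u\sqrt{d(u,v)} .$$
A stochastic agent has $\sigma_u=0$. If it is corrupted in $n$ rounds, then $\sigma_u\le\sqrt n$. Every agent has $\sigma_u\le\sqrt T/2$, so $X_v\le\chi_v(S)\sqrt T/2$ in the regime $S$.

The *gap condition* holds if there are an arm $k^*$ and numbers $\Delta_k\ge\Delta>0$ such that
$$\Delta_k\le\bar\mu_t(k)-\bar\mu_t(k^*)\le2\Delta_k\qquad\text{for all }t\text{ and all }k\ne k^*.$$
It holds in the fully stochastic regime when the best arm is unique. It also holds in the regime $S$ if $\frac1V\sum_{u\notin S}\mu_{u,1}$ favors $k^*$ over every other arm by a positive margin of at least $3|S|/V$.

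**Notations.** Let $\Lambda=\log(KVT)$. The symbol $\lesssim$ hides universal constants, and a tilde hides powers of $\Lambda$. Vector inequalities are coordinatewise. Losses, estimates and their sums are zero at times $t\le0$.

## 4 Algorithm

Each agent runs follow-the-regularized-leader (FTRL) on the probability simplex with
$$F(x)=3+\frac1{\log K}\sum_kx(k)\log x(k)-\frac2{\sqrt K}\sum_k\sqrt{x(k)} .$$
We have $0\le F\le3$, and $F$ vanishes at the uniform distribution. Let $B(x',x)$ be its Bregman divergence.

Agent $u$ samples from a distribution $p_{u,t}$ and forms the estimate
$$\hat\ell_{u,t}(k)=\ell_{u,t}(k)\,\mathbb I(k=k_{u,t})/p_{u,t}(k).$$
Let $N=D+1$ and $\hat\ell_t=\frac1V\sum_u\hat\ell_{u,t}$. In round $t$, agent $v$ uses two new vectors: the old network average $\hat\ell_{t-N}$ and the *arrivals*
$$y_{v,t}=\frac1V\sum_u\hat\ell_{u,t-d(u,v)} .$$

The momentum weights $g_1=\frac12,\ g_2=\frac1{12},\ g_3=\frac1{24},\dots$ are the absolute Gregory coefficients, defined by
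$$1-\sum_{s\ge1}g_sz^s=\frac{-z}{\log(1-z)} .$$
Set $m=(1-\sum_{s\le N}g_s)^{-1}$. Lemma 2 shows that $2\le m\lesssim\log N$. With a sufficiently large universal constant $c_0$, let
$$\lambda=c_0m\Lambda\log K,\qquad r_t=\sqrt{\frac{\lambda Kt}{V}}+\frac{\lambda K}{V}+6mN\log K,\qquad\gamma_t=\min\Big\{\frac12,\frac{\lambda K}{Vt}\Big\}.$$

**Algorithm 1** FedLag (routine of agent $v$, with the index $v$ omitted)

For $t\le0$, let $x_t$ be uniform, $M_t=r_t=r_1$ and $C_t=0$. For $t=1,\dots,T$:

1. Obtain $y_t$ and $\hat\ell_{t-N}$, and set $Y_t=Y_{t-1}+y_t$.
2. If $n=t-N\ge1$, update the *deficit*:
$$C_n=C_{n-1}+\langle x_n,\hat\ell_n-y_n\rangle-E_n,\qquad E_n=\sum_{s=1}^N\frac{M_{n-s}\,B(x_n,x_{n-s})}{m\,s(s+1)} .$$
3. Set the *temperature* $M_t=\max\{r_t,\ \max_{n\le t-N}C_n\}$.
4. Form the *score* $Z_t=Y_t+m\sum_{s=1}^Ng_s(Y_t-Y_{t-s})$.
5. Compute $x_t=\arg\min_x\{\langle x,Z_t\rangle+M_tF(x)\}$.
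6. Sample from $p_t=(1-\gamma_t)x_t+\gamma_t\mathbf 1/K$, form the estimate, and communicate.

In the analysis, the formulas of step 2 define $C_n$ and $E_n$ for all $n\le T$.

### 4.1 Intuition Behind the Momentum

The usual analysis of delayed FTRL multiplies the speed of the iterates by the amount of loss in transit. Even with the stochastic agents removed from both factors, it gives a network term of order
$$\frac{\sqrt T}{V}\Big(|S|\sum_{u\in S}d(u,v)\Big)^{1/2}.$$
This can far exceed $\chi_v(S)\sqrt T$. If $S$ consists of $n$ neighbors of $v$ and one agent at distance $n^2$, the ratio is of order $\sqrt n$. The nearby agents move the iterate, and the distant agent exploits that movement before its losses arrive.

Momentum lets the learner profit from such movement. Our weights produce the negative regret term $-E_t$, which rewards movement at every lag $s\le N$. Lags up to $d$ then pay for an agent at distance $d$. The same weights work for every placement of $S$, so only one scalar, the temperature, has to be learned.

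### 4.2 Intuition Behind the Communication

Each estimate has one nonzero coordinate. If every agent forwards each estimate once, an edge carries $O(V)$ numbers per round, and both required vectors are available in time. Since only sums are used, the algorithm can also run on a spanning tree with smaller messages (Remark 2). We make no formal privacy claim.

**Theorem 1.** *Suppose that all agents run FedLag.*

*(a) In every environment, every agent $v$ satisfies*
$$R_T(v)\lesssim\sqrt{\log(D+1)\log K}\,\Big(\sqrt{\frac{KT\Lambda}{V}}+X_v\Big)+D\log(D+1)\log K .$$

*(b) In the regime $S$, under the gap condition, every agent $v$ also satisfies*
$$R_T(v)\lesssim\Lambda\log(D+1)\log K\,\Big(\frac{K\Lambda/V+\chi_v(S)^2}{\Delta}+D\Big).$$

**Theorem 2.** *Let $T\ge\max\{K/V,(D+1)\log_2K\}$. Fix an agent $v$ and budgets $\bar\sigma_u\in[0,\sqrt T/2]$. Consider any algorithm, which may know $v$ and the budgets and may use unlimited messages. There is an environment with $\sigma_u\le\bar\sigma_u$ for all $u$, in which agents with zero budget are stochastic, such that*
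$$R_T(v)\gtrsim\sqrt{\frac{KT}{V}}+\frac{\sqrt{\log K}}V\sum_u\bar\sigma_u\sqrt{d(u,v)} .$$
*Moreover, some agent has regret at least $D/8$ in some fully stochastic environment.*

**Remark 1.** Take $\bar\sigma_u=\frac{\sqrt T}{2}\mathbb I(u\in S)$. The endpoints $v,v'$ of a diameter satisfy $\chi_v(S)+\chi_{v'}(S)\ge|S|\sqrt D/V$. Under the horizon condition of Theorem 2, the minimax value of $\max_vR_T(v)$ in the regime $S$ is therefore
$$\tilde\Theta\Big(\sqrt{KT/V}+\frac{|S|}V\sqrt{DT}+D\Big).$$
The first two terms balance at $|S|=\sqrt{KV/D}$. The third is dominated once $T\ge D^2V/K$.

**Remark 2.** On any spanning tree, FedLag can be run with $2K$ numbers per directed edge and round. Theorem 1 then holds with the distances and diameter of the tree (Section 10.4). A breadth-first tree has diameter at most $2D$, so it attains the rate of Remark 1.

## 5 A Sketch of the Proof of Theorem 1

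### 5.1 Mixed-Regime Bound

Different agents need different temperatures, so their distributions need not be within a constant factor of one another, as they are in FedFTRL. The next lemma is a substitute. It says that every agent explores enough for every other agent.

**Lemma 1.** *With probability at least $1-(KVT)^{-10}$, for all agents $u,v$, all arms $k$ and all $1\le s\le t\le\min\{T,s+N\}$,*
$$\frac1{Vp_{u,s}(k)}\lesssim\frac{M_{v,t}^2}{\lambda s}\Big(1+\frac1{Kx_{v,t}(k)}\Big).$$

The momentum inequality (Lemma 3) bounds the estimated regret by $3M_T+C_T$. The deficit $C_T$ has a mean part and a noise part. In the mean part, stochastic agents telescope, and the terms $E_t$ limit the others to about $X_v^2/M$ at temperature $M$. Lemma 1 shows that the noise part is a small fraction of the temperature in mean square. Together these give
$$\mathbb EM_T^2\lesssim r_T^2+mX_v^2\log K .$$

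### 5.2 Gap-Dependent Bound

Under the gap condition, the estimated gap of arm $k$ grows like $\Delta_kt$. The optimality conditions of FTRL then give $\sum_kx_t(k)\Delta_k^2\lesssim M_t^2/t^2$. We apply the temperature bound at every $t$ and sum.

## 6 Conclusion

For oblivious environments with independent noise, not knowing which agents are adversarial costs at most logarithmic factors and an additive $\tilde O(D)$. This holds on every connected graph and for all agents at once, under the horizon condition of Theorem 2.

Three questions remain. The logarithmic factors are not optimized, and the additive $D$ is proved necessary only for the worst agent. Theorem 1(b) has $K/\Delta$ in place of $\sum_k1/\Delta_k$, so FedFTRL can have the better stochastic bound when $VD\ll K$ and the gaps are very unequal. Finally, our noise analysis does not cover adaptive adversaries.

## References

Anonymous. A near-optimal best-of-both-worlds algorithm for federated bandits. Manuscript under double-blind review, n.d.

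P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

F. Chung, V. Faber, and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.

S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. *ICML*, 2021.

D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

E. Hazan and S. Kale. Better algorithms for benign bandits. *JMLR*, 2011.

Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. *JMLR*, 2022.

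S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.

H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.

H. Sahu, P. Jawanpuria, and P. Sharma. FedSEA: Achieving benefit of parallelization in federated online learning. arXiv:2604.19336, 2026.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

Y. Seldin and G. Lugosi. An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits. *COLT*, 2017.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

J. Yi and M. Vojnović. Doubly adversarial federated bandits. *ICML*, 2023.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

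H. Zhang, X. Wang, H.-X. Chen, H. Qiu, L. Yang, and Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. *UAI*, 2025.

Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. *Proc. ACM Meas. Anal. Comput. Syst.*, 2021.

J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## 7 Notations

For $z\in\mathbb R^K$, let $\mathrm{gap}_k(z)=z(k)-\min_jz(j)$. Define
$$\hat L_t=\sum_{s\le t}\hat\ell_s,\qquad\theta_t(k)=r_t+\mathrm{gap}_k(\hat L_t),\qquad\beta_{u,t}(k)=\frac1{Vp_{u,t}(k)} .$$
Let $X_v(n)$ be the exposure computed from the first $n$ rounds. The choice of parameters gives
$$r_t\ge4mN,\qquad r_{t+3N}\le2r_t,\qquad\beta_{u,t}(k)\le\max\{2K/V,\ t/\lambda\}.\tag{1}$$
The middle inequality uses $\sqrt{3\lambda KN/V}\le\lambda K/V+N$.

The proof of Theorem 1 uses only the following properties of the lags:
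$$1\le d(u,v)\le N,\qquad2\le N\le2V,\qquad d(u',v)\le d(u',u)+d(u,v)-1.\tag{2}$$

## 8 Auxiliary Lemmas

In this section we fix an agent and omit its index.

**Lemma 2.** *We have $g_s\ge0$ and $2\le m\le2(1+\log N)$. The coefficients defined by*
$$\sum_{s\ge0}h_sz^s=\Big(1-\sum_{s\le N}g_sz^s\Big)^{-1}$$
*are nonnegative and nonincreasing, sum to $m$, and satisfy $h_s=1/(s+1)$ for $s\le N$.*

*Proof.* We have $-z/\log(1-z)=\int_0^1(1-z)^\alpha\,d\alpha$. For $\alpha\in[0,1]$, all nonconstant coefficients of $(1-z)^\alpha$ are nonpositive. Hence $g_s\ge0$, and $g_1=1/2$ gives $m\ge2$ once $1/m>0$ is known.

The coefficients of $(1-z)^\alpha$ up to degree $N$ sum to $\prod_{i\le N}(1-\alpha/i)$. This is at least $(1-\alpha H)_+$, where $H=\sum_{i\le N}1/i$. Integrating gives $1/m\ge1/(2H)$.

Since $\sum_{s\le N}g_s<1$, the $h_s$ are nonnegative and sum to $m$. Up to degree $N$ they agree with the coefficients $1/(s+1)$ of $-\log(1-z)/z$. For $s>N$, induction gives
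$$h_{s-1}-h_s=\sum_{j\le N}g_j(h_{s-1-j}-h_{s-j})\ge0 .\qquad\square$$

**Lemma 3 (momentum inequality).** *For every arm $k$,*
$$\sum_{t=1}^T\big(\langle x_t,y_t\rangle+E_t\big)\le Y_T(k)+3M_T .$$

*Proof.* The score equals $Z_t=m(Y_t-\sum_{s\le N}g_sY_{t-s})$. Inverting this filter gives $Y_t=\frac1m\sum_{s\ge0}h_sZ_{t-s}$. Put $\kappa_s=(h_{s-1}-h_s)/m\ge0$. Then
$$y_t=\sum_{s\ge1}\kappa_s(Z_t-Z_{t-s}),\qquad\kappa_s=\frac1{m\,s(s+1)}\quad\text{for }s\le N .$$

Let $\Phi_t=\langle x_t,Z_t\rangle+M_tF(x_t)$, which is zero for $t\le0$. The temperatures are nondecreasing, $F\ge0$, and the minimizers lie in the relative interior of the simplex. Therefore
$$\begin{aligned}\Phi_t&\ge\langle x_t,Z_t-Z_{t-s}\rangle+\langle x_t,Z_{t-s}\rangle+M_{t-s}F(x_t)\\&=\langle x_t,Z_t-Z_{t-s}\rangle+\Phi_{t-s}+M_{t-s}B(x_t,x_{t-s}).\end{aligned}$$
Multiply by $\kappa_s$, sum over $s$, and drop the divergences with $s>N$. With $U_t=\frac1m\sum_{s\ge0}h_s\Phi_{t-s}$, this gives
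$$\langle x_t,y_t\rangle+E_t\le\sum_{s\ge1}\kappa_s(\Phi_t-\Phi_{t-s})=U_t-U_{t-1}.$$
Finally, $U_0=0$, and $\Phi_t\le Z_t(k)+3M_T$ implies $U_T\le Y_T(k)+3M_T$. $\square$

**Lemma 4.** *With $w=(Kx_t(k))^{-1/2}$,*
$$w-2\le\mathrm{gap}_k(Z_t)/M_t\le1+3w .$$

*Proof.* Let $\psi(a)=\log(1/a)/\log K+(Ka)^{-1/2}$, which is nonnegative and decreasing on $(0,1]$. The optimality conditions give
$$Z_t(k)-Z_t(j)=M_t\big(\psi(x_t(k))-\psi(x_t(j))\big).$$
An arm $j$ of smallest score has $x_t(j)\ge1/K$, so $0\le\psi(x_t(j))\le2$. Also
$$w\le\psi(x_t(k))=1+w+\frac{2\log w}{\log K}\le1+3w,$$
because $\log w\le w/e$. $\square$

**Lemma 5.** *Let $\omega(a)=a\log K$ for $a>1/K$, and $\omega(a)=2\sqrt K\,a^{3/2}$ otherwise. Let $x,x'$ be positive distributions, $\xi\ge-\mathbf 1$ and $0<\eta\le1/(3\log K)$. Then*
$$\langle x-x',\xi\rangle-\frac{B(x',x)}\eta\le\eta\sum_k\omega(x(k))\,\xi(k)^2 .$$
*Moreover, $\sum_k\omega(x(k))\big(1+\frac1{Kx(k)}\big)\le2\log K+4$.*

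*Proof.* Consider one coordinate, with values $a,a',\xi$. Its contribution to $B$ is the sum of two nonnegative terms,
$$\frac{a'\log(a'/a)-a'+a}{\log K}\qquad\text{and}\qquad\frac{(\sqrt{a'}-\sqrt a)^2}{\sqrt{Ka}} .$$

If $a>1/K$, keep only the first term. With $\eta'=\eta\log K$, the supremum over $a'$ is $\frac a{\eta'}(e^{-\eta'\xi}-1+\eta'\xi)$. This is at most $\eta'a\xi^2$, since $\eta'\xi\ge-1$.

If $a\le1/K$, keep only the second term and put $b=\sqrt{a'}-\sqrt a$. Since $\eta\sqrt{Ka}\le1/2$ and $\xi\ge-1$,
$$-(2b\sqrt a+b^2)\xi-\frac{b^2}{\eta\sqrt{Ka}}\le-2b\sqrt a\,\xi-\frac{b^2}{2\eta\sqrt{Ka}}\le2\eta\sqrt K\,a^{3/2}\xi^2 .$$

For the last claim, the large coordinates contribute at most $2\log K$. The small ones contribute at most $4\sum_k\sqrt{x(k)/K}\le4$. $\square$

## 9 Proof of Lemma 1

The estimates are nonnegative and all lags lie in $[1,N]$. Hence $\hat L_{t-2N}\le Y_{u,t-s}\le\hat L_{t-1}$ for $0\le s\le N$. For every agent $u$ and every $a\le t-2N$, it follows that
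$$\hat L_a\le Z_{u,t}\le\hat L_a+m(\hat L_{t-1}-\hat L_a).\tag{3}$$
We will show that, with the stated probability,
$$m\big(\hat L_t(k)-\hat L_a(k)\big)\le3\theta_a(k)\qquad\text{for all }k\text{ and all }a\le t\le\min\{T,a+3N\}.\tag{4}$$

**Step 1: a deterministic implication.** Suppose that (4) holds for all end times $t<s$. We claim that, whenever $a<s\le a+3N$,
$$\beta_{u,s}(k)\le\frac{512K\,\theta_a(k)^2}{Vr_s^2}\le\frac{512\,\theta_a(k)^2}{\lambda s},\qquad\beta_{u,s}(k)\le\frac{23\,\theta_a(k)}\lambda.\tag{5}$$

Let $a'=\min\{a,s-2N\}$. By (3), and by (4) on the window from $a'$ to $s-1$, we have $\mathrm{gap}_k(Z_{u,s})\le4\theta_{a'}(k)$.

Next apply (4), on the window from $a'$ to $a$, to an arm minimizing $\hat L_{a'}$. This gives $\min_j\hat L_a(j)\le\min_j\hat L_{a'}(j)+3r_a/m$. Since $m\ge2$ and $\hat L_{a'}\le\hat L_a$, we obtain $\theta_{a'}(k)\le3\theta_a(k)$.

Now use Lemma 4, together with $M_{u,s}\ge r_s$ and $r_s\le2\theta_a(k)$:
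$$(Kx_{u,s}(k))^{-1/2}\le2+12\theta_a(k)/r_s\le16\theta_a(k)/r_s .$$
As $p_{u,s}\ge x_{u,s}/2$ and $r_s^2\ge\lambda Ks/V$, this proves the first part of (5). The second part follows from (1), because $2K/V\le2\theta_a(k)/\lambda$ and
$$\min\Big\{\frac s\lambda,\frac{512\,\theta_a(k)^2}{\lambda s}\Big\}\le\frac{23\,\theta_a(k)}\lambda .$$

**Step 2: concentration.** Fix $k$ and $0\le a<T$, and condition on the first $a$ rounds. Then $b=23\theta_a(k)/\lambda$ is fixed. For $a<s\le\min\{T,a+3N\}$, define
$$\zeta_{u,s}=\frac{\hat\ell_{u,s}(k)}V\,\mathbb I(\beta_{u,s}(k)\le b).$$
Given the earlier rounds, these variables are independent over $u$, lie in $[0,b]$, and have means at most $1/V$. Using $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E\exp(\sum_{u,s}\zeta_{u,s}/b)\le e^{6N/b}$. Therefore
$$\Pr\Big(\sum_{u,s}\zeta_{u,s}>6N+\frac{\theta_a(k)}m\Big)\le e^{-\lambda/(23m)}\le(KVT)^{-11}.$$
Let $\mathcal G$ be the event that none of these $KT$ deviations occurs. It has probability at least $1-(KVT)^{-10}$.

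On $\mathcal G$, we prove (4) by induction on $t$. It is trivial for $t\le0$, and the case $a<0$ reduces to $a=0$. By Step 1 and the induction hypothesis, all indicators above with $s\le t$ equal one. The left side of (4) is thus at most $6mN+\theta_a(k)$, which is at most $3\theta_a(k)$ by (1). So (4) and (5) hold throughout on $\mathcal G$.

**Step 3: comparing agents.** Let $s\le t\le s+N$ and $a=s-2N$. On $\mathcal G$, apply the lower bound in (3) to arm $k$. Apply the upper bound in (3), and (4), to an arm minimizing $\hat L_a$. This gives
$$\mathrm{gap}_k(Z_{v,t})\ge\mathrm{gap}_k(\hat L_a)-3r_a .$$
By Lemma 4 and $r_a\le M_{v,t}$,
$$\theta_{s-2N}(k)\le M_{v,t}\big(5+3(Kx_{v,t}(k))^{-1/2}\big).\tag{6}$$
Substituting (6) into the first part of (5) proves the lemma. $\square$

## 10 Proof of Theorem 1

Fix $v$, omit its index from the iterates, and write $d_u=d(u,v)$. Define the mean and the noise of the arrivals by
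$$\bar y_t=\frac1V\sum_u\mu_{u,t-d_u},\qquad\xi_t=y_t-\bar y_t\ge-\mathbf 1 .$$

### 10.1 Lemmas

**Lemma 6 (mean part).** *Let $I\subseteq\{1,\dots,n\}$ be an interval on which $M_t\ge M'>0$. Then*
$$\sum_{t\in I}\Big(\langle x_t,\bar\mu_t-\bar y_t\rangle-\frac{E_t}2\Big)\le2N+\frac{8mX_v(n)^2\log K}{M'} .$$

*Proof.* Define
$$I_s=\{t\in I:t-s\in I\},\qquad A_s=\sum_{t\in I_s}\|x_t-x_{t-s}\|_1^2,\qquad\mathcal A=\sum_{s=1}^N\frac{A_s}{s(s+1)} .$$
For $1\le j\le d\le N$, the triangle inequality through $x_{t-j}$ gives $A_d\le2A_j+2A_{d-j}$, where $A_0=0$. Averaging over $j$ yields
$$A_d\le\frac4d\sum_{s\le d}A_s\le4(d+1)\mathcal A\le8d\,\mathcal A .$$

Fix $u$, and let $c_u$ attain its variation $\sigma_u(n)$ over the first $n$ rounds. Shifting the summation index gives
$$\sum_{t\in I}\langle x_t,\mu_{u,t}-\mu_{u,t-d_u}\rangle\le d_u+\sum_{t\in I_{d_u}}\langle x_{t-d_u}-x_t,\mu_{u,t-d_u}\rangle .$$
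On the right, write $\mu_{u,t-d_u}=c_u+(\mu_{u,t-d_u}-c_u)$. The constant part telescopes to at most $d_u$. By Cauchy–Schwarz, the remainder is at most $\sigma_u(n)\sqrt{8d_u\mathcal A}$. Averaging over $u$, we get
$$\sum_{t\in I}\langle x_t,\bar\mu_t-\bar y_t\rangle\le2N+X_v(n)\sqrt{8\mathcal A}.$$

Pinsker's inequality gives $B(x',x)\ge\|x'-x\|_1^2/(2\log K)$. Hence $\frac12\sum_{t\in I}E_t\ge M'\mathcal A/(4m\log K)$. Subtract this and maximize over $\mathcal A\ge0$. $\square$

For the noise, define
$$P_n=\sum_{t\le n}\langle x_t,\hat\ell_t-\bar\mu_t\rangle,\qquad P_n'=\sum_{t\le n}\langle x_{t-1},\xi_t\rangle,\qquad Q_n=\sum_{t\le n}\sum_k\omega(x_{t-1}(k))\,\xi_t(k)^2,$$
and let $W_n=\max_{t\le n}|P_t|+\max_{t\le n}|P_t'|$.

**Lemma 7 (noise part).** *For $n\le T$,*
$$\mathbb E[W_n^2+mQ_n]\lesssim1+\frac{\mathbb EM_n^2}{c_0},$$
*where the hidden constant does not depend on $c_0$.*

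*Proof.* Attach to each pair $(u,s)$ its loss vector and the random number used to sample $k_{u,s}$. These objects are independent over the pairs. Let $\mathcal H_t$ be generated by those with $s\le t-d_u$.

By the last inequality in (2), $x_{t-1}$ and all the distributions $p_{u,t-d_u}$ are $\mathcal H_{t-1}$-measurable. Given $\mathcal H_{t-1}$, the estimates $\hat\ell_{u,t-d_u}$ are therefore independent and unbiased. So $P'$ is a martingale for $(\mathcal H_t)$. With sums restricted to agents with $d_u<t$,
$$\mathbb E[\xi_t(k)^2\mid\mathcal H_{t-1}]\le\frac1V\sum_u\beta_{u,t-d_u}(k),$$
$$\mathbb E[\langle x_{t-1},\xi_t\rangle^2\mid\mathcal H_{t-1}]\le\frac1V\sum_{u,k}x_{t-1}(k)^2\beta_{u,t-d_u}(k).$$
Likewise, $P$ is a martingale for the ordinary filtration by rounds. Its conditional variances are at most $\frac1V\sum_{u,k}x_t(k)^2\beta_{u,t}(k)$.

Doob's $L^2$ inequality and the tower rule now bound $\mathbb EW_n^2$ and $\mathbb EQ_n$ by expected sums of these variance bounds.

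On $\mathcal G$, apply Lemma 1 to each of them. Use the last claim of Lemma 5, and the inequalities
$$\sum_kx(k)^2\Big(1+\frac1{Kx(k)}\Big)\le2,\qquad\sum_{s\le T}\frac1s\le\Lambda .$$
The total contribution is at most a constant times $m\Lambda(\log K)M_n^2/\lambda=M_n^2/c_0$.

Outside $\mathcal G$, (1) gives $\beta_{u,s}(k)\le KT$. Since this event has probability at most $(KVT)^{-10}$, it contributes $O(1)$. $\square$

**Lemma 8 (temperature).** *For $n\le T$, let $M_n^*=\max\{r_n,C_1,\dots,C_n\}$. Then $M_n\le M_n^*$ and*
$$\mathbb E(M_n^*)^2\lesssim r_n^2+mX_v(n)^2\log K .$$

*Proof.* The first claim is immediate. For the second, we argue on each sample path. Write $M=M_n^*$ and suppose that $M>r_n$. Then $M=C_b$ for some $b\le n$. Let $a\le b$ be the first time with $C_a\ge M/2$. Thus $C_b-C_{a-1}\ge M/2$, and $M_t\ge M/2$ for all $t\ge a+N$.

Every increment satisfies $C_t-C_{t-1}\le\langle x_t,\hat\ell_t\rangle$. The rounds from $a$ to $\min\{b,a+N\}$ therefore contribute at most $N+1+2W_n$.

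On the remaining interval $I=(a+N,b]$, which may be empty, decompose
$$\begin{aligned}C_t-C_{t-1}={}&\underbrace{\langle x_t,\bar\mu_t-\bar y_t\rangle-E_t/2}_{(A)}+\underbrace{\langle x_t,\hat\ell_t-\bar\mu_t\rangle-\langle x_{t-1},\xi_t\rangle}_{(B)}\\&+\underbrace{\langle x_{t-1}-x_t,\xi_t\rangle-E_t/2}_{(C)} .\end{aligned}$$

- The sum of (A) is bounded by Lemma 6 with $M'=M/2$.
- The sum of (B) is at most $2W_n$.
- In (C), keep only the lag-one term of $E_t$. Apply Lemma 5 with $\eta=4m/M_{t-1}$, which is at most $1/(3\log K)$ because $N\ge2$. The sum of (C) is then at most $8mQ_n/M$.

Combining the bounds,
$$\frac M2\le3N+1+4W_n+\frac{16mX_v(n)^2\log K+8mQ_n}M .$$
Whether or not $M>r_n$, it follows that
$$M^2\lesssim r_n^2+mX_v(n)^2\log K+W_n^2+mQ_n,$$
with a constant independent of $c_0$. The variable $M$ is bounded, by (1). Take expectations and apply Lemma 7. For large $c_0$, the term $\mathbb EM_n^2/c_0$ is absorbed by the left side. $\square$

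### 10.2 Mixed-Regime Bound

By the definition of $C_T$ and Lemma 3, every arm $k$ satisfies
$$\sum_{t\le T}\langle x_t,\hat\ell_t\rangle=C_T+\sum_{t\le T}\big(\langle x_t,y_t\rangle+E_t\big)\le\hat L_T(k)+4M_T^* .$$
The estimates are unbiased, and uniform exploration costs at most $\sum_t\gamma_t\le2\sqrt{\lambda KT/V}$. Lemma 8 now gives
$$R_T(v)\lesssim r_T+X_v\sqrt{m\log K}.$$

If $T\ge\lambda K/V$, then $r_T\lesssim\sqrt{\lambda KT/V}+mN\log K$. Otherwise $R_T(v)\le T\le\sqrt{\lambda KT/V}$. Substituting $\lambda$ and $m\lesssim\log(D+1)$ proves part (a). $\square$

### 10.3 Gap-Dependent Bound

Set $\Delta_{k^*}=0$, $L_t=\sum_{s\le t}\bar\mu_s$ and $\phi_t(k)=r_t+\Delta_kt$. We first show that, with probability at least $1-(KVT)^{-9}$, the event $\mathcal G$ holds and
$$|\hat L_t(k)-L_t(k)|\le\phi_t(k)/2\qquad\text{for all }k\text{ and }1\le t\le T.\tag{7}$$

Suppose that $\mathcal G$ holds and that (7) holds before round $s$. Let $a=s-2N$. If $a\ge1$, the gap condition gives
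$$\min_j\hat L_a(j)\ge L_a(k^*)-r_a/2,\qquad\hat L_a(k)\le L_a(k^*)+2\Delta_ka+\phi_a(k)/2 .$$
Hence $\theta_a(k)\le3\phi_s(k)$. This also holds if $a\le0$. By (5), for a universal constant $c_1$,
$$\beta_{u,s}(k)\le c_1\min\Big\{\frac{\phi_s(k)}\lambda,\ \frac KV+\frac{\Delta_k^2s}\lambda\Big\}.\tag{8}$$

Order the pairs $(u,s)$ by round. Consider the martingale whose increments are $(\hat\ell_{u,s}(k)-\mu_{u,s}(k))/V$ times the predictable indicator of (8). Up to round $t$, its increments are bounded by $b=c_1\phi_t(k)/\lambda$. Its total conditional variance is at most
$$c_1\Big(\frac{Kt}V+\frac{\Delta_k^2t^2}\lambda\Big)\le\nu:=\frac{c_1\phi_t(k)^2}\lambda .$$

By the inequality of Freedman (1975), such a martingale exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2\nu+2bz/3))$. For $z=\phi_t(k)/2$ and large $c_0$, this is at most $(KVT)^{-11}$. Take a union bound over $t$ and $k$, and intersect with $\mathcal G$. Induction on $t$ then shows that all the indicators equal one and that (7) holds.

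On this event, comparing $k$ with $k^*$ gives $\mathrm{gap}_k(\hat L_a)\ge\Delta_ka/2-r_a$ for every $a\le T$. Take $a=t-2N$ and use (6) with $s=t$:
$$\Delta_kt\le2\theta_{t-2N}(k)+2N\lesssim M_t\big(1+(Kx_t(k))^{-1/2}\big).$$
Square, multiply by $x_t(k)$, and sum over $k$. This gives $\sum_kx_t(k)\Delta_k^2\lesssim M_t^2/t^2$.

Let $q_t=\mathbb E\sum_kx_t(k)\Delta_k^2$. In the regime $S$ we have $X_v(t)^2\le t\chi_v(S)^2$. The failure event adds at most $1/t^2$ to $q_t$. Lemma 8 therefore yields
$$q_t\lesssim\frac{a_1}t+\frac{a_2^2}{t^2},\qquad a_1=\frac{\lambda K}V+m\chi_v(S)^2\log K,\qquad a_2=\frac{\lambda K}V+mN\log K .$$

The regret in round $t$ is at most $\gamma_t+2\min\{q_t/\Delta,\sqrt{q_t}\}$. Use the first option when $a_1/t\ge a_2^2/t^2$, and the second otherwise. Then
$$R_T(v)\lesssim\sum_{t\le T}\frac1t\Big(\frac{\lambda K}V+\frac{a_1}\Delta+a_2\Big)\lesssim\Lambda\Big(\frac{a_1}\Delta+mN\log K\Big),$$
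where the last step uses $\Delta\le1$. This proves part (b). $\square$

### 10.4 Proof for Communication Cost

Fix a spanning tree of diameter $D'$. Define $d(u,v)$ using distances in the tree, and set $N=2D'+1$. Then (2) holds, so it remains to deliver the two vectors.

After round $t$, each agent $a$ sends to each tree neighbor $b$ the vector
$$f_t(a,b)=\frac{\hat\ell_{a,t}}V+\sum_{c\sim a,\ c\ne b}f_{t-1}(c,a).$$
By induction, $f_t(a,b)$ is the sum of $\hat\ell_{u,t-\mathrm{dist}(u,a)}/V$ over the agents $u$ on $a$'s side of the edge. Hence
$$y_{b,t}=\frac{\hat\ell_{b,t-1}}V+\sum_{a\sim b}f_{t-2}(a,b).$$

For the averages, root the tree. An agent at depth $j\ge1$ sends its subtree's sum for round $s$ to its parent after round $s+D'-j$. The root then broadcasts $\hat\ell_s$ down the tree, and every agent has it before round $s+N$. Each directed edge carries two vectors per round. $\square$

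## 11 Proof of Theorem 2

The action $k_{v,t}$ is a function of the agents' internal randomness and of the losses $\ell_{u,s}$ with
$$s\le t-\max\{1,\mathrm{dist}(u,v)\}.\tag{9}$$
We prove the two terms of the bound separately. The larger of them is at least half their sum.

### 11.1 The Exposure Term

Let $J=\lfloor\log_2K\rfloor$, and take $J$ consecutive segments of length $n=\lfloor T/J\rfloor\ge D+1$. Fix a surjection $\pi:\{1,\dots,K\}\to\{\pm1\}^J$. Let $q_u$ be the largest odd integer not exceeding $\max\{1,\mathrm{dist}(u,v)\}$, so that $q_u\ge d(u,v)/3$. Put $a_u=\bar\sigma_u/\sqrt T\le1/2$.

For each segment $j$, draw fresh independent uniform signs $\varepsilon_1,\dots,\varepsilon_{2n}$. In the $t$-th round of that segment, give agent $u$ the loss
$$\frac12+a_u\,\pi_j(k)\,b_{u,t}\quad\text{on arm }k,\qquad b_{u,t}=\mathrm{sign}(\varepsilon_t+\dots+\varepsilon_{t+q_u-1}).$$
In leftover rounds all losses equal $1/2$. Every realization satisfies $\sigma_u\le\bar\sigma_u$, and agents with zero budget have constant losses.

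By (9), the action of $v$ in the $t$-th round of a segment does not depend on that segment's signs $\varepsilon_i$ with $i\ge t$. The current losses depend only on those signs and have mean $1/2$. The expected total loss of $v$ is thus $T/2$.

Since $\pi$ is onto, some arm has the favorable sign in every segment. The regret, averaged over the signs, is therefore
$$\frac JV\,\mathbb E|H|,\qquad H=\sum_ua_u\sum_{t\le n}b_{u,t}.$$

Let $\Gamma=\sum_ua_u\sqrt{q_un}$. Khintchine's inequality $\mathbb E|\varepsilon_1+\dots+\varepsilon_q|\ge\sqrt{q/2}$ gives
$$\mathbb E\Big[H\sum_{i\le2n}\varepsilon_i\Big]\ge n\sum_ua_u\sqrt{q_u/2}.$$
By Cauchy–Schwarz, $\|H\|_2\ge\Gamma/2$.

Next split $\sum_tb_{u,t}$ by the residue of $t$ modulo $q_u$. Each of the $q_u$ parts is a sum of at most $2n/q_u$ independent uniform signs, so its $L^4$ norm is at most $3^{1/4}\sqrt{2n/q_u}$. Minkowski's inequality gives $\|H\|_4\le2\Gamma$. By Hölder's inequality,
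$$\mathbb E|H|\ge\frac{\|H\|_2^3}{\|H\|_4^2}\ge\frac\Gamma{32}.$$

Since $n\ge T/(2J)$, some fixed realization of the signs has
$$R_T(v)\ge\frac{J\,\Gamma}{32V}\gtrsim\frac{\sqrt{\log K}}V\sum_u\bar\sigma_u\sqrt{d(u,v)} .$$

### 11.2 The Bandit Term

This is the standard argument of Auer et al. (2002), with $V$ observations per round as in Seldin et al. (2014).

Under $\mathbb P_0$, all losses are independent Bernoulli variables of mean $1/2$. Under $\mathbb P_k$, arm $k$ instead has mean $1/2-\delta$ at every agent, where $\delta=\frac18\sqrt{K/(VT)}\le\frac18$. These environments are fully stochastic.

Let $n_k$ count the pulls of arm $k$ by all agents, so $\sum_kn_k=VT$. For the laws of the network's observations, $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le4\delta^2\mathbb E_0n_k$. Let $n_k'$ count the pulls of arm $k$ by $v$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_k\mathbb E_kn_k'\le\frac TK+T\sqrt{\frac{2\delta^2VT}K}\le\frac{3T}4 .$$
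Hence, for some $k$, we have $R_T(v)\ge\delta T/4=\sqrt{KT/V}/32$ under $\mathbb P_k$.

### 11.3 The Diameter Term

Every agent is at distance at least $D/2$ from one of the two endpoints of a diameter. So one endpoint $v'$ has at least $V/2$ agents at distance at least $D/2$.

For $i\in\{1,2\}$, give these agents constant loss $0$ on arm $i$ and $1$ on all other arms. Give the remaining agents zero losses. Every arm other than $i$ then has gap at least $1/2$.

By (9), the first $\lceil D/2\rceil$ actions of $v'$ have the same law for both values of $i$. For one of the two values, at least half of these actions are suboptimal in expectation. Thus $R_T(v')\ge D/8$. $\square$
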